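# Learning Invariant Representations for Conditional Generation: Minimax Rates and a Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many transfer methods look for an encoder under which source and target covariates have the same law. With an $r$-dimensional representation and $n$ target observations, their Wasserstein guarantees contain the term $n^{-1/r}$, which has been regarded as unavoidable. We determine the minimax rate. Suppose that the encoder class has metric entropy $p\varepsilon^{-\gamma}$ and contains an invariant encoder, that $r\ge5$, and that source data are abundant. The best attainable alignment error is then
$$(p/n)^{1/\max(2,\gamma)}+(p/n^2)^{1/(r+\gamma)},$$
up to constants when $\gamma\ne2$. In the target sample size, the entropy of the critic is thus replaced by the geometric mean of the entropies of the critic and the encoder. For fixed $p$, alignment by empirical optimal transport is optimal exactly when $\gamma\ge r$. We also obtain matching upper and lower bounds for conditional generation, both without target responses and with unknown outlier sources.

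## 1 INTRODUCTION

A conditional generator samples a response $Y$ given a covariate $X$. Training one takes many observations, and the domain of interest often has few. A common remedy is to map the covariates of all domains into a low-dimensional space where their distributions agree, and to train the generator there on source data.

Zhu, Zhang and Ren (2025) develop this idea for multiple sources, with an empirical optimal transport penalty on the encoder. Let $N$ and $n$ be the numbers of reliable source observations and target observations, and let $r$ and $q$ be the dimensions of the representation and the response. They report the rate $N^{-1/(r+q)}+n^{-1/r}$ when the reliable sources are known, and $n^{-1/(r+q)}$ when they must be selected. They single out $n^{-1/r}$ as the main obstacle, because additional source data do not reduce it. They attribute it to the need to approximate the target law by its empirical law.

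This raises a basic question: *how much target data does it take to learn an invariant representation?* The answer $n^{-1/r}$ is plausible, since even estimating the alignment error of one fixed encoder is nearly that slow (Niles-Weed and Rigollet, 2022). We show that a well-aligned encoder can nevertheless be found much faster.

Let $H(\varepsilon)=p\varepsilon^{-\gamma}$ be the entropy of the encoder class. The Lipschitz critics that define the Wasserstein distance have entropy $\varepsilon^{-r}$. Up to constants, the worst-case target sample sizes for alignment error $\varepsilon$ are as follows.

| Method | Target sample size |
|---|---|
| Empirical optimal transport | $p\varepsilon^{-2}+H(\varepsilon)+\varepsilon^{-r}$ |
| Minimax optimal | $p\varepsilon^{-2}+H(\varepsilon)+\sqrt{H(\varepsilon)\,\varepsilon^{-r}}$ |

The paper makes three contributions.

- We prove the rates in this table. For classes of $\beta$-Hölder encoders on $[0,1]^d$, the minimax error is $n^{-\min\{\beta/d,\;2\beta/(d+\beta r)\}}$.
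- We determine the minimax rate of conditional generation from unlabeled target covariates, jointly in $n$, $N$ and $p$. The geometric-mean term appears there too, and the lower bound covers all generators.
- With target responses, we show that selecting among at most $p$ sources of unknown reliability costs only a constant factor.

**Notation.** Euclidean spaces carry the $\ell_1$ norm, and $\|R-R'\|_\infty=\sup_x\|R(x)-R'(x)\|_1$. We write $W$ and $W_\infty$ for the Wasserstein distances of orders $1$ and $\infty$. The law of $R(X)$ under $P$ is $R_\#P$, and $\mu\Psi$ is the image of $\mu$ under a Markov kernel $\Psi$. The symbol $\oplus$ is addition modulo 2. We fix a failure probability $\alpha\in(0,1)$. Constants, including those in $\lesssim$, depend only on $r,q,\gamma,\alpha$ and the constants $L,\kappa$ below.

## 2 RELATED WORK

**Conditional generative learning.** Liu et al. (2021) analyze conditional Wasserstein GANs. Park, Moon and Kim (2026) establish single-domain minimax rates, including the term $N^{-1/(r+q)}$ below. Tian and Shen (2024) and Huang and Huang (2026) give upper bounds for transferring a representation between generative tasks. Our subject is the cost of making the representation invariant.

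**Domain adaptation.** The Wasserstein bounds of Redko et al. (2017), Courty et al. (2017) and Shen et al. (2018) pass through the convergence of empirical measures. Jiao et al. (2026) give bounds involving the combined complexity of encoder and discriminator. Zhao et al. (2019) show that alignment and source accuracy need not imply target accuracy. Ben-David and Urner (2012) prove a square-root lower bound for adaptation by a birthday argument, an idea we also use. To our knowledge, the minimax alignment rate over a class of encoders was not known.

**Distribution testing.** The closest earlier work concerns a single pair of distributions. Multiscale Wasserstein tests detect separation $n^{-2/r}$ from a known law (Do Ba et al., 2011; see also Chewi et al., 2024, and Lee et al., 2026). Diakonikolas et al. (2018, 2021) give optimal high-confidence discrete tests. For a finite class containing an exactly invariant encoder, these results and a union bound essentially give our upper bound.

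An infinite class must be approximated, and its approximating elements are not invariant. Tolerating such errors generally has a polynomial cost (Canonne et al., 2022; Kania et al., 2025). We avoid that cost with an invertible smoothing that turns small displacements into small multiplicative changes of probabilities. The multiplicative property is familiar from location privacy (Andrés et al., 2013). The statistic we apply after smoothing is a version of that of Acharya et al. (2015).

## 3 PROBLEM SET-UP

Domain $t\in\{0,1,\dots,T\}$ has law $P^{(t)}$ on $\mathcal X\times[0,1]^q$. We observe independent i.i.d. samples, of size $n$ from the target $t=0$ and size $n_t\ge n$ from source $t$. For nonempty $A\subseteq[T]$, put
$$N_A=\sum_{t\in A}n_t,\qquad P^A=\sum_{t\in A}\frac{n_t}{N_A}P^{(t)}.$$

Let $\mathcal R$ be a known class of measurable encoders from $\mathcal X$ to $\mathcal Z=[0,1]^r$. Throughout, $r\ge5$ and $q\ge3$. The *alignment error* of $R$ is
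$$\Delta_A(R)=W\big(R_\#P_X^A,\;R_\#P_X^{(0)}\big).$$

A generator $G(\xi,z)$ with noise $\xi$ defines a Markov kernel $K(z)$, and every kernel arises this way by noise outsourcing. We therefore work with kernels. Fix $L\ge1$, and let $\mathcal K$ be the set of kernels from $\mathcal Z$ to $[0,1]^q$ with $W(K(z),K(z'))\le L\|z-z'\|_1$. The *generation error* in domain $t$ of a kernel $F$ on $\mathcal X$ is
$$\mathcal E_t(F)=\mathbb E_{P_X^{(t)}}\,W\big(F(X),P^{(t)}_{Y|X}\big).$$
This error conditions on $X$ itself, so it penalizes an encoder that discards information about $Y$.

**Assumption 1 (complexity).** There are $p\in[1,n]$ and $\gamma\ge0$ such that, for every $\eta\in(0,1]$, the class $\mathcal R$ contains an $\eta$-net for $\|\cdot\|_\infty$ with at most $\exp(p\eta^{-\gamma})$ elements.

**Assumption 2 (reliable sources).** There are a nonempty $S\subseteq[T]$, an encoder $R^*\in\mathcal R$, a kernel $K^*\in\mathcal K$ and an unknown $h\ge0$ such that

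- (a) $W_\infty(R^*_\#P_X^S,\,R^*_\#P_X^{(0)})\le h$;
- (b) $\mathcal E_t(K^*\circ R^*)\le h$ for $t\in S\cup\{0\}$.

The case $h=0$ is a sufficient, invariant representation. Part (a) also holds if $R^*$ is uniformly within $h/2$ of some invariant map. Sources outside $S$ have arbitrary laws. We assume neither densities nor overlapping covariate supports.

Write $N=N_S$ and
$$\rho_n=(p/n)^{1/\max(2,\gamma)}+(p/n^2)^{1/(r+\gamma)}.\tag{1}$$
When $\gamma=2$, the first term of (1) carries an extra factor $\log(en/p)$ in all upper bounds.

## 4 ORACLE MULTISCALE ALIGNMENT

In this section the reliable data form one known source. Thus $T=1$, $S=\{1\}$ and $\Delta=\Delta_S$. All minimizations are to within $1/n$.

**Stage 1: the alignment criterion.** Let $\delta_j=2^{-j}$ and $\Lambda_j=\delta_j\mathbb Z^r\cap\mathcal Z$, a grid with $k_j=(2^j+1)^r$ points. We use two kernels from $\mathcal Z$ to $\Lambda_j$.

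- $\Phi_j$ rounds each coordinate independently up or down to the grid, preserving its mean.
- $\Psi_j$ applies $\Phi_j$ and then runs a simple random walk on the nearest-neighbor graph of $\Lambda_j$. The walk stops with probability $1/2$ before each step.

Set
$$\varepsilon=\max\{(p/n^2)^{1/(r+\gamma)},\,N^{-1/r}\},\qquad H=p\varepsilon^{-\gamma}.$$
Let $J$ be the largest $j\ge0$ with $\delta_j\ge\varepsilon$. Let $I$ be the largest $j\le J$ with $\delta_j^{-r}\le H$. At level $I$ we use optimal transport between the rounded empirical laws:
$$\widehat W(R)=W\big((R_\#\widehat P_X^{(1)})\Phi_I,\;(R_\#\widehat P_X^{(0)})\Phi_I\big).$$

For $I<j\le J$, put $s_j=\varepsilon/\delta_j$ and $\eta_j=\varepsilon s_j^{1/(4+4\gamma)}$. Let $\pi_j$ send each encoder to a nearest element of the $\eta_j$-net.

Let $m=n/2$, draw $M\sim\mathrm{Poi}(m)$, and retain the first $\min(M,n)$ target covariates. For each $R$ in the $\eta_j$-net, encode the observations with $R$ and pass them independently through $\Psi_j$. This gives target counts $C_v$ and source frequencies $\hat b_v$. Define
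$$\widehat\chi_j^2(R)=\frac1{m^2}\sum_{v\in\Lambda_j}\frac{(C_v-m\hat b_v)^2-C_v}{\hat b_v+1/k_j},\qquad \widehat D_j(R)=\sqrt{\max\{\widehat\chi_j^2(R),0\}}.\tag{2}$$
The criterion is
$$\widehat U(R)=\widehat W(R)+\min_{I\le l\le J}\Big\{\delta_l+\sum_{I<j\le l}\delta_j\widehat D_j(\pi_jR)\Big\}.\tag{3}$$

**Theorem 4.1 (minimax alignment rate).**

*(i) Under Assumptions 1 and 2(a), a minimizer $\hat R$ of $\widehat U$ satisfies, with probability at least $1-\alpha$,*
$$\Delta(\hat R)\lesssim\rho_n+N^{-1/r}+h\log(en).$$

*(ii) For all $n,p,\gamma$, there is a class satisfying Assumption 1 with the following property. Every estimator $\hat R\in\mathcal R$ has $\Delta(\hat R)\gtrsim\rho_n$ with probability at least $1/7$ on some instance with $h=0$. This holds even if the source law is known.*

The usual criterion does not attain this rate.

**Proposition 4.2.** *Let $\tilde R$ minimize $W(R_\#\widehat P_X^{(1)},R_\#\widehat P_X^{(0)})$. Under Assumptions 1 and 2(a) with $h=0$, with probability at least $1-\alpha$,*
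$$\Delta(\tilde R)\lesssim(p/n)^{1/\max(2,\gamma)}+n^{-1/r}.$$
*There is an instance with two linear encoders, one of them invariant, on which exact minimization gives $\Delta(\tilde R)=n^{-1/r}/10$ with probability at least $15/16$, for every $N$.*

**Stage 2: the generator.** Suppose that no target responses are observed. Some condition must then connect alignment to target accuracy. We use the premise on which alignment methods rest: the usual adaptation inequality, with its unobservable term removed.

**Assumption 3.** For all $R\in\mathcal R$ and $K\in\mathcal K$,
$$\mathcal E_0(K\circ R)\le\kappa\{\mathcal E_1(K\circ R)+\Delta(R)\}.$$

Let $\pi$ project onto the net of radius $\eta=(p/N)^{1/(2+\gamma)}$. For each net element $R$, fit $\hat K_R\in\mathcal K$ on half of the source sample, as in Lemma B.4. On the other half, compute the validation scores $\widehat V(R)$ of Lemma B.5 for the kernels $\hat K_R\circ R$. Choose $\hat R$ to minimize $\widehat U(R)+\widehat V(\pi R)$, and put $\hat K=\hat K_{\pi\hat R}$.

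**Theorem 4.3 (generation without target responses).** *Let*
$$\rho^{\mathrm{un}}=N^{-1/(r+q)}+(p/N)^{1/(2+\gamma)}+\rho_n.$$

*(i) Under Assumptions 1–3, with probability at least $1-\alpha$,*
$$\mathcal E_0(\hat K\circ\hat R)\lesssim\rho^{\mathrm{un}}+h\log(en).$$

*(ii) Let $\kappa\ge L+3$. For all $n,N,p,\gamma$, there is a class satisfying Assumption 1 with the following property. Every estimated kernel $\hat F$ on $\mathcal X$ has $\mathcal E_0(\hat F)\gtrsim\rho^{\mathrm{un}}$ with probability at least $1/7$ on some instance satisfying Assumptions 2 and 3 with $h=0$.*

**Remark.** Part (ii) does not require $\hat F$ to use an encoder. The geometric-mean term is therefore a limit on generation itself.

## 5 SELECTED MULTISCALE ALIGNMENT

We return to the setting of Zhu et al. (2025), in which target responses are observed and $S$ is unknown. Assumption 3 is no longer needed.

### 5.1 Selection Criterion

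For each nonempty $A\subseteq[T]$, draw $\lceil N_A/4\rceil$ source indices independently with probabilities $n_t/N_A$. For each index, take the next unused observation of that source. If a source runs out, return an arbitrary output. Use this sample to form the criterion $\widehat U_A$ in (3).

Now let $\pi$ project onto the net of radius $\eta=(p/n)^{1/(2+\gamma)}$. Fit $\hat K_{A,R}$ for each net element $R$ by Lemma B.4. Score all the kernels $\hat K_{A,R}\circ R$ on the target sample by Lemma B.5. Choose $(\hat S,\hat R)$ to minimize
$$\widehat U_A(R)+\widehat V(A,\pi R)+N_A^{-1/r},\tag{4}$$
and put $\hat K=\hat K_{\hat S,\pi\hat R}$.

### 5.2 Theoretical results

Write $\hat Z=\hat R(X)$, and let $\hat Y$ be generated from $\hat K(\hat Z)$. Our loss adds the generation error to a joint-law error of the kind used by Zhu et al.:
$$\mathcal L=W\big(P^{\hat S}_{\hat Z,\hat Y},\,P^{(0)}_{\hat Z,Y}\big)+\mathcal E_0(\hat K\circ\hat R).$$

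**Theorem 5.1 (unknown reliable sources).** *Let*
$$\rho^{\mathrm{lab}}=N^{-1/(r+q)}+(p/n)^{1/(2+\gamma)}+(p/n^2)^{1/(r+\gamma)}.$$

*(i) Under Assumptions 1 and 2 with $T\le p$, with probability at least $1-\alpha$,*
$$\mathcal L\lesssim\rho^{\mathrm{lab}}+h\log(en).$$

*(ii) For all $n,N,p,\gamma$, there is a class satisfying Assumption 1 with the following property. Every estimator with $\hat R\in\mathcal R$ has $\mathcal L\gtrsim\rho^{\mathrm{lab}}$ with probability at least $1/7$ on some instance satisfying Assumption 2 with $T=1$ and $h=0$.*

**Remark 1.** The lower bound has one source, known to be reliable. Hence selection costs only a constant factor when $T\le p$. Any fixed $T$ is covered by enlarging $p$. No gap between reliable and outlier sources is required, and $\hat S$ need not equal $S$.

**Remark 2.** For a fixed finite class and fixed $T$, the rate is $N^{-1/(r+q)}+n^{-2/r}$. The target term is the square of the oracle term of Zhu et al. The assumptions are not nested: their encoders are networks large enough to interpolate the data, whereas our rates track the complexity of the class.

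## 6 EXAMPLES

### 6.1 Smooth encoders

Fix $d>r$ and $\beta>0$. Let $\mathcal H$ be the $\beta$-Hölder maps from $[0,1]^d$ to $\mathcal Z$ whose norm is at most a sufficiently large constant. Constants here may also depend on $\mathcal H$.

**Corollary 6.1.** *Let $N\ge n^2$ and $h=0$. In the worst case over classes $\mathcal R\subseteq\mathcal H$, the minimax alignment rate, in the sense of Theorem 4.1, is*
$$n^{-\beta/d}\quad\text{if }\beta\le d/r,\qquad\qquad n^{-2\beta/(d+\beta r)}\quad\text{if }\beta\ge d/r.$$

Empirical optimal transport stops improving at $\beta=d/r$. The optimal exponent keeps increasing, toward $2/r$.

### 6.2 Neural encoders

Consider networks with $D$ weights in $[-1,1]$, and suppose the map from weights to encoders is $\ell$-Lipschitz in the supremum norms, with $\ell\ge1$. A $1/n$-net of this class satisfies Assumption 1 with $\gamma=0$ and $p\asymp D\log(en\ell)$, provided $p\le n$. If some network is uniformly within $a$ of an invariant map, Theorem 4.1 applied to the net gives
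$$\Delta(\hat R)\lesssim\sqrt{p/n}+(p/n^2)^{1/r}+N^{-1/r}+a\log(en).$$

## 7 CONCLUSIONS

The term $n^{-1/r}$ is not an inherent cost of invariance. The optimal rate depends jointly on the encoder and the critic, and it also governs conditional generation.

Several questions remain. Our procedures use $(p,\gamma)$ and search over nets, and we make no claim of computational efficiency. We have not treated $r\le4$. We have also not determined the optimal dependence on $N$ for alignment alone when source data are scarce. That last question does not affect Theorems 4.3 and 5.1, where $N^{-1/r}$ is dominated.

# Supplementary Materials

## A OVERVIEW OF THE ERROR ANALYSIS

We show that $\widehat U$ controls $\Delta$ for all encoders simultaneously, and that $\widehat U(R^*)$ is small. The first statement needs only a lower-tail bound for (2), but under arbitrary laws. The second needs only a bound in expectation, at one net element per level. The lower bounds hide binary choices in the encoder, each of which is hard to learn from the target sample.

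We use three standard facts (Fournier and Guillin, 2015; van der Vaart and Wellner, 1996).

- **(F1)** For $d\ge3$, the empirical law of $m$ i.i.d. points in $[0,1]^d$ has expected $W$-error at most $C_dm^{-1/d}$.
- **(F2)** A bounded $\beta$-Hölder class on $[0,1]^d$ has supremum-norm entropy at most $C\eta^{-d/\beta}$. This includes Lipschitz classes, with $\beta=1$.
- **(F3)** If a class of functions bounded by $r$ has supremum-norm entropy $E(\eta)$, then
$$\mathbb E\sup_g|(\widehat P_m-P)g|\lesssim\inf_{\eta_0>0}\Big\{\eta_0+m^{-1/2}\int_{\eta_0}^r\sqrt{E(\eta)}\,d\eta\Big\}.$$

## B PROOFS OF THE LEMMAS

**Lemma B.1.** *Let $\mu,\nu$ be laws on $\mathcal Z$.*

*(i) For $0\le I\le l$,*
$$0\le W(\mu,\nu)-W(\mu\Phi_I,\nu\Phi_I)\le3r\sum_{I<j\le l}\delta_j\|\mu\Psi_j-\nu\Psi_j\|_1+r\delta_l.$$

*(ii) If $W_\infty(\mu,\nu)\le\eta\le3\delta_j$, then for all $v\in\Lambda_j$,*
$$|\mu\Psi_j(v)-\nu\Psi_j(v)|\le C_r(\eta/\delta_j)\,\nu\Psi_j(v).$$

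*Proof.* Let $B$ be the transition matrix of the walk. Then $\Psi_j=\Phi_jG$, where
$$G=\sum_{i\ge0}2^{-i-1}B^i=(2\,\mathrm{Id}-B)^{-1}.$$
Consequently $\|(\mu-\nu)\Phi_j\|_1\le3\|(\mu-\nu)\Psi_j\|_1$.

(i) Let $f$ be 1-Lipschitz. Then $\Phi_jf$ is its multilinear interpolant on $\Lambda_j$. The interpolant is 1-Lipschitz, because its partial derivatives are averages of difference quotients of $f$. Duality gives the first inequality.

Also $\|f-\Phi_jf\|_\infty\le r\delta_j/2$. Since the grids are nested,
$$f=\Phi_If+\sum_{I<j\le l}\Phi_j(f-\Phi_{j-1}f)+(f-\Phi_lf).$$
Integrate against $\mu-\nu$. The first term contributes at most $W(\mu\Phi_I,\nu\Phi_I)$, the $j$th summand at most $r\delta_j\|(\mu-\nu)\Phi_j\|_1$, and the last term at most $r\delta_l$.

(ii) The identity $G=(\mathrm{Id}+BG)/2$ gives $G(w,v)\ge G(w',v)/(4r)$ for neighbors $w,w'$. Hence
$$|G(w,v)-G(w',v)|\le4r\min\{G(w,v),G(w',v)\}.$$
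Within a cell, $\partial_i\Psi_j(z,v)$ is $\delta_j^{-1}$ times a weighted average of such differences over the edges parallel to $e_i$. The same weighted average of the minima is at most $\Psi_j(z,v)$. So $\log\Psi_j(\cdot,v)$ is $4r/\delta_j$-Lipschitz. Integrating over a $W_\infty$-optimal coupling shows that $\mu\Psi_j(v)/\nu\Psi_j(v)$ lies between $e^{-4r\eta/\delta_j}$ and $e^{4r\eta/\delta_j}$. ∎

**Lemma B.2.** *Let $C\sim\mathrm{Poi}(\theta)$, $w>0$, $0\le\lambda\le w$, and $Z=\{(C-\lambda)^2-C\}/w$. For every $\theta\ge0$ and $0<t\le2^{-12}\min(1,w)$,*
$$\log\mathbb Ee^{-tZ}\le16t^2-\frac{t(\lambda-\theta)_+^2}{2w}.$$

*Proof.* Write $g_\lambda=(C-\lambda)^2-C$. For every integer $C\ge0$,
$$g_\lambda+2\lambda=(C-1-\lambda)^2+C-1\ge0.$$
Moreover,
$$g_\lambda=g_\theta+2(\theta-\lambda)(C-\theta)+(\theta-\lambda)^2.\tag{5}$$
Here $g_\theta$ has mean zero and variance $2\theta^2$, and is uncorrelated with $C$.

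*Case 1: $\theta\le w/(16t)$.* Put $x=(\theta-\lambda)^2/w$. We use $e^y\le1+y+y^2$ for $y\le1$. Since $g_\theta\ge-2\theta$, this gives
$$\log\mathbb Ee^{-2tg_\theta/w}\le8t^2\theta^2/w^2.$$
It also gives $\log\mathbb Ee^{s(C-\theta)}\le\theta s^2$ for $s=4t(\lambda-\theta)/w\le1$. By (5) and Cauchy–Schwarz,
$$\log\mathbb Ee^{-tZ}\le-tx+\frac{4t^2\theta^2}{w^2}+\frac{8t^2\theta x}{w}\le\frac{4t^2\theta^2}{w^2}-\frac{tx}2.$$
This proves the claim if $\theta\le2w$. If $\theta>2w$, then $x\ge\theta^2/(4w)$, and the right side is nonpositive because $t\le w/32$.

*Case 2: $\theta>w/(16t)$.* Then $\theta>256\max(1,w)$. By Chebyshev's inequality, $C\ge\theta/2$ with probability at least $1/2$. On that event,
$$g_\lambda\ge C(C-1-2\lambda)\ge\theta^2/8,$$
so $tZ\ge\theta/128\ge1$. Since $Z\ge-2$ always, $\mathbb Ee^{-tZ}\le(e^{2t}+e^{-1})/2\le1$. ∎

**Lemma B.3.** *Let $a,b$ be probability vectors on $k\le2^rN$ points, with $N\ge n/4$ and $m=n/2$. Let $C_v\sim\mathrm{Poi}(ma_v)$ be independent. Let $\hat b$ be the frequencies of an independent sample of size $N$ from $b$, and define $\widehat D$ by (2).*

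*(i) For $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\|a-b\|_1\lesssim\widehat D+(uk/n^2)^{1/4}+(u/n)^{1/2}+(k/N)^{1/2}.$$

*(ii) If $|a_v-b_v|\le\tau b_v$ for all $v$, with $\tau\le3C_r$, then*
$$\mathbb E\widehat D\lesssim\tau+(k/n^2)^{1/4}+(k/N)^{1/2}.$$

*Proof.* (i) Condition on $\hat b$. Apply Lemma B.2 with
$$\theta_v=ma_v,\quad\lambda_v=m\hat b_v,\quad w_v=\lambda_v+m/k,\quad t=2^{-12}\min\{1,m/k,\sqrt{u/k}\}.$$
By independence and Markov's inequality, with probability at least $1-e^{-u}$,
$$\sum_v(\lambda_v-\theta_v)_+^2/w_v\le2m\widehat\chi^2+32kt+2u/t.$$
We have $\|a-\hat b\|_1=(2/m)\sum_v(\lambda_v-\theta_v)_+$ and $\sum_vw_v=2m$. Cauchy–Schwarz therefore gives
$$\|a-\hat b\|_1^2\lesssim\widehat D^2+\sqrt{uk}/n+u/n+uk/n^2.$$
The last term is at most the second unless $uk>n^2$, in which case the claim is trivial. Finally, McDiarmid's inequality gives $\|\hat b-b\|_1\le\sqrt{k/N}+\sqrt{2u/N}$ with probability at least $1-e^{-u}$.

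(ii) Put
$$Q=\sum_v\frac{(a_v-\hat b_v)^2}{\hat b_v+1/k},\qquad V=\sum_v\frac{a_v^2}{(\hat b_v+1/k)^2}.$$
Given $\hat b$, identity (5) shows that $\widehat\chi^2$ has mean $Q$ and variance at most $2V/m^2+4\sqrt V\,Q/m$. Thus $\mathbb E[\widehat D^2\mid\hat b]\lesssim Q+\sqrt V/n$.

Let $B_v=N\hat b_v$. Then $\hat b_v+1/k\ge2^{-r}(B_v+1)/N$. For $b_v>0$, the binomial law satisfies
$$\mathbb E\frac1{B_v+1}\le\frac1{Nb_v},\qquad\mathbb E\frac1{(B_v+1)^2}\le\frac2{(Nb_v)^2},\qquad\mathbb E\frac{(B_v-Nb_v)^2}{B_v+1}\le4.$$
For the last bound, use $(B_v-Nb_v)^2\le2(B_v+1-Nb_v)^2+2$, expand, and apply the first. These bounds give $\mathbb EV\lesssim k$ and $\mathbb EQ\lesssim\tau^2+k/N$. Jensen's inequality completes the proof. ∎

**Lemma B.4.** *Fix an encoder $R$, and suppose $\mathcal E_t(K^*\circ R)\le h'$ for all $t\in A$. From $N'$ i.i.d. observations from $P^A$, one can construct $\hat K\in\mathcal K$, without knowing $h'$, such that*
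$$\mathbb E\int W(\hat K(z),K^*(z))\,d(R_\#P_X^A)(z)\lesssim(N')^{-1/(r+q)}+h'.$$

*Proof.* Put $z_i=R(x_i)$, and partition $\mathcal Z$ into cubes of side $b\asymp(N')^{-1/(r+q)}$. Let $\tilde K_i$ be the empirical law of the responses in the cube containing $z_i$.

Given the cube memberships, the responses within each cube are i.i.d. By (F1) and concavity, the average sampling error over $i$ has expectation $\lesssim(N'b^r)^{-1/q}$. By convexity of $W$, the expected average bias is at most $Lrb+h'$. Hence
$$\mathbb E\frac1{N'}\sum_iW(\tilde K_i,K^*(z_i))\lesssim(N')^{-1/(r+q)}+h'.$$

Let $\hat K$ minimize $\sum_iW(\tilde K_i,K(z_i))$ over the compact set $\mathcal K$. By the triangle inequality, replacing $\tilde K_i$ by $\hat K(z_i)$ at most doubles the left side. The function $z\mapsto W(\hat K(z),K^*(z))$ is $2L$-Lipschitz. By (F1), passing from its empirical mean to its population mean costs $O((N')^{-1/r})$ in expectation. ∎

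The next lemma is minimum-distance selection (Devroye and Lugosi, 2001) for our loss.

**Lemma B.5.** *Given fixed kernels $F_1,\dots,F_M$ on $\mathcal X$ and $m$ labeled observations from domain $t$, there are scores such that, with probability at least $1-\alpha$, for all $c$,*
$$\mathcal E_t(F_c)-2\min_{c'}\mathcal E_t(F_{c'})-e_m\le\widehat V(c)\le\mathcal E_t(F_c)+e_m,$$
*where $e_m\lesssim\sqrt{\log(2M)/m}$.*

*Proof.* Choose, measurably in $x$, a 1-Lipschitz function $f_{cc'}(x,\cdot)$ that vanishes at $0$ and whose integral against $F_c(x)-F_{c'}(x)$ equals $W(F_c(x),F_{c'}(x))$. Put
$$V_{cc'}=\mathbb E_{P^{(t)}}\Big[\int f_{cc'}(X,y)F_c(X,dy)-f_{cc'}(X,Y)\Big].$$
Duality and the triangle inequality give
$$\mathcal E_t(F_c)-2\mathcal E_t(F_{c'})\le V_{cc'}\le\mathcal E_t(F_c).$$
Let $\widehat V(c)$ be the maximum over $c'$ of the empirical version of $V_{cc'}$. Apply Hoeffding's inequality to the $M^2$ pairs. ∎

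## C BOUNDING THE ERROR TERMS

**Proposition C.1.** *Suppose Assumption 1 holds and $N\ge n/4$. Put $\bar\rho=\rho_n+N^{-1/r}$.*

*(i) With probability at least $1-\alpha e^{-p}$, every $R\in\mathcal R$ satisfies $\Delta(R)\lesssim\widehat U(R)+\bar\rho$.*

*(ii) Under Assumption 2(a), with probability at least $1-\alpha$, $\widehat U(R^*)\lesssim\bar\rho+h\log(en)$.*

*Proof.* We always have $\Delta\le r$ and $\widehat U\le r+1$. Both claims are therefore trivial unless $n/p$ exceeds a large constant. In that case $\mathbb P(M>n)\le e^{-n/6}\le\alpha e^{-p}/4$. So we may extend the target sample and analyze (2) with all $M$ observations, which makes the counts independent Poisson variables.

The definition of $\varepsilon$ gives $H\varepsilon^{-r}\le n^2$ and $\varepsilon^{-r}\le N$. For $j\le J$, we have $k_j\le2^rN$ and $s_j=\varepsilon/\delta_j\le2^{j-J}$. Since $r\ge5$,
$$\delta_j\big(H\delta_j^{-r}/n^2\big)^{1/4}\le\varepsilon s_j^{r/4-1}\le\varepsilon s_j^{1/4}.\tag{6}$$

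**Bounding the coarse error.** Consider the functions $\Phi_If$, with $f$ 1-Lipschitz and $f(0)=0$. By (F2), their entropy at radius $\eta$ is $\lesssim\eta^{-r}$. They also lie in a space of dimension $k_I$. Refining a $\delta_I$-net by a volume argument gives entropy $\lesssim\delta_I^{-r}\log(e\delta_I/\eta)$ for $\eta\le\delta_I$.

The entropy of the compositions $(\Phi_If)\circ R$ at radius $2\eta$ is larger by at most $p\eta^{-\gamma}$. Applying (F3) to both samples gives
$$\mathbb E\sup_R\big|\widehat W(R)-W\big((R_\#P_X^{(1)})\Phi_I,(R_\#P_X^{(0)})\Phi_I\big)\big|\lesssim\rho_n+\delta_I^{1-r/2}n^{-1/2}.\tag{7}$$
The last term is at most $\varepsilon$, by (6) and $\delta_I^{-r}\le H$. Since $\sqrt{p/n}\le\rho_n$, McDiarmid's inequality bounds the supremum by $C\bar\rho$ with probability at least $1-\alpha e^{-p}/4$.

**Bounding the fine errors.** The $\eta_j$-net has at most $\exp(Hs_j^{-1/4})$ elements. Apply Lemma B.3(i) to each, with $u_j=C_0Hs_j^{-1/4}$. Since $H\ge p$, the total failure probability is at most
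$$\sum_{j\le J}2\exp\{-(C_0-1)p\,2^{(J-j)/4}\}\le\alpha e^{-p}/4$$
when $C_0$ is large. For $j>I$ we have $H\le\delta_j^{-r}$, so (6) implies
$$\delta_j\big\{(u_jk_j/n^2)^{1/4}+(u_j/n)^{1/2}+(k_j/N)^{1/2}\big\}\lesssim\varepsilon s_j^{1/8}.\tag{8}$$

By Lemma B.1(ii), replacing $R$ with $\pi_jR$ changes each smoothed law by $O(\eta_j/\delta_j)$ in $\ell_1$. Thus, simultaneously for all $R$ and $I<j\le J$,
$$\delta_j\big\|(R_\#P_X^{(1)}-R_\#P_X^{(0)})\Psi_j\big\|_1\lesssim\delta_j\widehat D_j(\pi_jR)+\varepsilon s_j^{1/8}+\eta_j.$$
The last two terms sum geometrically to $O(\varepsilon)$. Lemma B.1(i), at the level $l$ attaining the minimum in (3), proves (i).

**Bounding the criterion at $R^*$.** Take the largest $l\in[I,J]$ with $\delta_l\ge h$, or $l=I$ if there is none. Then $\delta_l\le2\max(h,\varepsilon)$.

For $I<j\le l$, the two laws encoded by $\pi_jR^*$ are within $h+2\eta_j\le3\delta_j$ in $W_\infty$. Lemmas B.1(ii) and B.3(ii), with (8), give
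$$\mathbb E\,\delta_j\widehat D_j(\pi_jR^*)\lesssim h+\eta_j+\varepsilon s_j^{1/8}.$$
There are $O(\log(en))$ levels. Also $\mathbb E\widehat W(R^*)\lesssim h+\bar\rho$, by (7) and Lemma B.1(i). Summing and applying Markov's inequality proves (ii). ∎

## D PROOFS OF THE THEOREMS

### D.1 Upper bounds

We apply the preceding results with $\alpha$ replaced by a fixed fraction of itself.

**Theorem 4.1(i)** follows by combining the two parts of Proposition C.1. ∎

**Theorem 4.3(i).** Let $\mathcal B$ be the claimed bound, and put $R'=\pi R^*$. Then $\mathcal E_1(K^*\circ R')\le h+L\eta$. Lemma B.4 and Markov's inequality give $\mathcal E_1(\hat K_{R'}\circ R')\lesssim\mathcal B$.

The logarithm of the number of candidates is at most $p\eta^{-\gamma}=N\eta^2$, so the validation error in Lemma B.5 is $O(\eta)$. With Proposition C.1(ii), this shows that the objective at $R^*$ is $O(\mathcal B)$.

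Since $\widehat U\ge0$ and $\widehat V\ge-C\mathcal B$, both terms of the objective at $\hat R$ are at most $C'\mathcal B$. Proposition C.1(i) gives $\Delta(\hat R)\lesssim\mathcal B$. Lemma B.5 gives
$$\mathcal E_1(\hat K\circ\hat R)\le\mathcal E_1(\hat K\circ\pi\hat R)+L\eta\lesssim\mathcal B.$$
Assumption 3 completes the proof. ∎

**Theorem 5.1(i).** Again let $\mathcal B$ be the claimed bound, and note that $\rho_n+N^{-1/r}\lesssim\mathcal B$. We may assume that $n/p$ exceeds a large constant. By Chernoff's bound, the probability that any source runs out is at most $T2^Te^{-n/6}\le\alpha/10$. We may therefore treat each pooled sample as i.i.d. from $P^A$. Since $2^T\le e^p$, Proposition C.1(i) holds for all $A$ simultaneously.

For $R'=\pi R^*$, we have $\Delta_S(R')\le h+2\eta$, and $\mathcal E_t(K^*\circ R')\le h+L\eta$ for $t\in S\cup\{0\}$. Lemma B.4 and Markov's inequality give
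$$\mathcal E_0(\hat K_{S,R'}\circ R')\le\int W(\hat K_{S,R'},K^*)\,d(R'_\#P_X^S)+2L\Delta_S(R')+h+L\eta\lesssim\mathcal B.$$

The candidate kernels are independent of the target sample. The logarithm of their number is at most $T+p\eta^{-\gamma}\le2n\eta^2$, so the validation error is $O(\eta)$. Hence (4) is $O(\mathcal B)$ at $(S,R^*)$.

As in the previous proof, each term of (4) is then at most $C\mathcal B$ at $(\hat S,\hat R)$. It follows that $\Delta_{\hat S}(\hat R)$ and $\mathcal E_0(\hat K\circ\hat R)$ are both $O(\mathcal B)$. Coupling first the representations and then the responses gives
$$W\big(P^{\hat S}_{\hat Z,\hat Y},P^{(0)}_{\hat Z,Y}\big)\le(1+L)\Delta_{\hat S}(\hat R)+\mathcal E_0(\hat K\circ\hat R).\qquad∎$$

### D.2 Lower bounds

In this subsection, $H$ and $\varepsilon$ are chosen afresh for each construction. Let $\sigma$ be uniform on $\{0,1\}^H$, and let $d_H$ be the Hamming distance divided by $H$. Suppose that flipping any bit changes the data law, averaged over nuisance parameters, by at most $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009) gives $\mathbb E\,d_H(\hat\omega,\sigma)\ge1/4$ for every estimator $\hat\omega$. Hence
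$$\mathbb P\{d_H(\hat\omega,\sigma)\ge1/8\}\ge1/7.\tag{9}$$

**Common structure.** The class is $\{R_\omega:\omega\in\{0,1\}^H\}$. If its diameter is at most $a$ and $H\le pa^{-\gamma}$, then Assumption 1 holds.

Let $z_0$ be the center of $\mathcal Z$. With probability $1/2$, a target covariate is a uniformly chosen *probe* $(i,s)\in[H]\times\{0,1\}$, encoded as
$$R_\omega(i,s)=z_0+\varepsilon(s\oplus\omega_i)e_1.$$
The encoded law of the probes does not depend on $\omega$. Otherwise the covariate is a *check*, which lies in a separate part of $\mathcal X$. On checks, the encoders differ only in their second coordinate.

In each construction, the target law $\nu$ of $R_\sigma(X)$ is the same for all $\sigma$ and all nuisance parameters. Source covariates have law $\nu$ on a separate copy of $\mathcal Z$, where every encoder is the identity. Thus $R_\sigma$ is invariant.

**Construction 1: biased checks.** Choose
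$$(a,H)=\big(\tfrac14,\lfloor p\rfloor\big)\ \text{ if }\gamma\le2,\qquad(a,H)=\big(\tfrac14(p/n)^{1/\gamma},\,n\big)\ \text{ if }\gamma>2.$$
Put $b=\frac14\sqrt{H/n}$ and $\varepsilon=ab\asymp(p/n)^{1/\max(2,\gamma)}$.

A check is a pair $(i,s)'$, where $i$ is uniform and $s=\sigma_i$ with probability $(1+b)/2$. It is encoded as $z_0+a(s\oplus\omega_i)e_2$. Comparing the means of the second coordinates gives $\Delta(R_\omega)\ge\varepsilon d_H(\omega,\sigma)/2$.

For the target covariates, flipping one bit has Kullback–Leibler cost at most $3nb^2/(2H)=3/32$. By Pinsker's inequality, (9) applies.

**Construction 2: interlocking checks.** Put $\varepsilon_0=(p/n^2)^{1/(r+\gamma)}$. If $p\varepsilon_0^{-\gamma}>n$, then $\varepsilon_0<(p/n)^{1/\gamma}$ and Construction 1 suffices. Otherwise set
$$H=\lfloor p\varepsilon_0^{-\gamma}\rfloor,\qquad g=\lceil n^2/H^2\rceil,\qquad\varepsilon=c\,\varepsilon_0.$$
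Then $Hg\le2n^2/H\le4\varepsilon_0^{-r}$. For small $c$, we can choose points $z_{il}\in[1/4,3/4]^r$, indexed by $i\in[H]$ and $l\in[g]$, at mutual distances at least $2\varepsilon$. Each defines two *sites*, $z_{il}$ and $z_{il}+\varepsilon e_2$. All sites are $\varepsilon$-separated.

Draw independent fair bits $\zeta_{il}$ as nuisance parameters. A check is uniform on the $2Hg$ points
$$(i,l,\mathrm{fixed},\zeta_{il}),\qquad(i,l,\mathrm{movable},\zeta_{il}\oplus\sigma_i\oplus1).$$
The encoders are
$$R_\omega(i,l,\mathrm{fixed},s)=z_{il}+\varepsilon se_2,\qquad R_\omega(i,l,\mathrm{movable},s)=z_{il}+\varepsilon(s\oplus\omega_i)e_2.$$

If $\omega_i=\sigma_i$, the two checks indexed by $(i,l)$ fill the two sites. Otherwise they land on the same site and leave the other empty. The probes cancel in the difference of the encoded laws. Each empty site lacks mass $1/(4Hg)$, which must travel at least $\varepsilon$. Therefore
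$$\Delta(R_\omega)\ge\varepsilon\,d_H(\omega,\sigma)/4.\tag{10}$$
Inequality (10) also holds in Construction 1.

Condition on the indices and types of all observations, whose law does not depend on $\sigma$. Suppose that no pair $(i,l)$ with the given $i$ is observed in both types. Then the bits observed for that $i$ are fair and independent across $l$, whatever $\sigma_i$ is. Flipping $\sigma_i$ therefore changes the averaged law of the covariates by at most
$$g\cdot\frac{n^2}{(4Hg)^2}\le\frac1{16}$$
in total variation. So (9) applies.

**Theorem 4.1(ii).** Take $Y$ constant. Apply (9) and (10) to the construction for the larger term of $\rho_n$. ∎

**Adding responses.** Let $K^*(z)$ be the law of $e_1$ times a Bernoulli$(z_1)$ variable. Then $W(K^*(z),K^*(z'))=|z_1-z_1'|$. Give both domains the conditional law $K^*\circ R_\sigma$. The source law still does not depend on $\sigma$.

We check Assumption 3 in Constructions 1 and 2. For $K\in\mathcal K$, the function $f(z)=W(K(z),K^*(z))$ is $(L+1)$-Lipschitz, and $\int f\,d\nu=\mathcal E_1(K\circ R_\omega)$. By (10),
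$$\mathcal E_0(K\circ R_\omega)\le\mathbb E_{P_X^{(0)}}f(R_\omega(X))+\tfrac\varepsilon2d_H(\omega,\sigma)\le\mathcal E_1(K\circ R_\omega)+(L+3)\Delta(R_\omega).$$

Given any kernel $\hat F$, let $\hat\omega_i$ be the bit $w$ for which $K^*(z_0+\varepsilon we_1)$ is nearest to the value of $\hat F$ at the probe $(i,0)$. A wrong bit costs at least $\varepsilon/2$ on a probe of mass $1/(4H)$. Hence
$$\mathcal E_0(\hat F)\ge\varepsilon\,d_H(\hat\omega,\sigma)/8.\tag{11}$$
Without target responses, (9) and (11) give the lower bound $\rho_n$ for generation.

**Construction 3: noisy responses.** Let the check be a single point with a fixed encoding, and keep the responses just defined. Suppose that $m\ge p$ labeled observations from the target law are available. Put
$$\varepsilon=\tfrac18(p/m)^{1/(2+\gamma)},\qquad H=\lfloor p(8\varepsilon)^{-\gamma}\rfloor\ge32m\varepsilon^2.$$
Flipping one bit has Kullback–Leibler cost at most $5m\varepsilon^2/H\le5/32$. By (9) and (11), the error is $\gtrsim(p/m)^{1/(2+\gamma)}$ with probability at least $1/7$.

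For Theorem 5.1, use $m=n$. For Theorem 4.3, use $m=N$ and make the source equal to the target, so that Assumption 3 is immediate.

**Construction 4: an unknown generator.** This term is known (Park et al., 2026), and we include the short argument for a bound in probability. Let the two domains coincide, and let $\mathcal R$ contain only the identity on $\mathcal Z$. Choose $b\asymp N^{-1/(r+q)}$ with $1/b$ an integer and $H=b^{-(r+q)}\ge4N$.

Draw $(x,y)$ uniformly from $\{0,b,\dots,1-b\}^{r+q}$, and set $X=x$ and $Y=y+(b/4)\sigma_{x,y}e_1$. Each map $x\mapsto(b/4)\sigma_{x,y}$ extends to a 1-Lipschitz function from $\mathcal Z$ to $[0,b/4]$. So the conditional law extends to a kernel $K_\sigma\in\mathcal K$.

Flipping one bit changes the law of at most $2N$ observations by at most $2N/H\le1/2$. Moreover,
$$\mathbb E\,W(K_\sigma(X),K_\omega(X))\ge b\,d_H(\omega,\sigma)/4.$$
Let $K_{\hat\omega}$ be nearest to $\hat F$ in this distance. Then $\mathcal E_0(\hat F)\ge b\,d_H(\hat\omega,\sigma)/8$, and (9) applies.

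**Theorem 4.3(ii).** Constructions 1–4 supply the four terms of $\rho^{\mathrm{un}}$. Use the construction for the largest. ∎

**Theorem 5.1(ii).** Constructions 4 and 3 supply the first two terms of $\rho^{\mathrm{lab}}$. For the third, use the instance of Theorem 4.1(ii), in which $Y$ is constant, together with $\mathcal L\ge\Delta(\hat R)$. ∎

### D.3 Proposition 4.2 and Corollary 6.1

**Proposition 4.2.** The class $\{f\circ R\}$, with $f$ 1-Lipschitz and $f(0)=0$, has entropy $\lesssim p\eta^{-\gamma}+\eta^{-r}$. The upper bound follows from (F3) and Markov's inequality.

For the example, let $X=(U,s)$, where $U$ is uniform on $\mathcal Z$, and $s$ is $0$ in the source and $1$ in the target. Put
$$R_1(X)=U,\qquad R_2(X)=(U+n^{-1/r}se_1)/10.$$
Their alignment errors are $0$ and $n^{-1/r}/10$. Let $w_1,w_2$ be their empirical distances.

The balls of radius $n^{-1/r}/4$ around the target values of $U$ have total volume at most $2^{-r}\le1/32$. By Markov's inequality, with probability at least $15/16$, at least half of the source points lie outside them. Then $w_1\ge n^{-1/r}/8$, and so $w_2\le(w_1+n^{-1/r})/10<w_1$. ∎

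**Corollary 6.1.** The upper bound follows from (F2) and Theorem 4.1 with $\gamma=d/\beta$. For the lower bound, we realize Constructions 1 and 2 inside $\mathcal H$, with $p=1$. Replace the probes by one point at which all encoders agree. This changes neither (9) nor (10).

Suppose $\gamma\ge r$. Construction 1 uses $O(n)$ covariate values, including those of the source. Place them on a grid in $[0,1]^d$ with spacing $\asymp n^{-1/d}$. Each encoder is $z_0$ plus disjointly supported smooth bumps of height at most $a\asymp n^{-\beta/d}$. Its Hölder norm is bounded.

Suppose $\gamma<r$, so that $\beta>1$ and Construction 2 applies. Put $b=1/\lceil H^{1/d}\rceil\asymp\varepsilon_0^{1/\beta}$. Write $x=(u,y)\in[0,1]^r\times[0,1]^{d-r}$, and let $\bar R(x)=\frac14\mathbf 1+\frac12u$.

Partition the $u$-space into cubes of side $b$. Assign each $i\in[H]$ to a cube $Q_i$, with at most $b^{r-d}$ indices per cube. Each cube then needs at most $gb^{r-d}\lesssim(b/\varepsilon_0)^r$ pairs of sites. For small $c$, these fit inside its image under $\bar R$ with the required separation.

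Color the cubes by coordinate parity, using $2^r$ colors. Choose $2^{r+1}b^{r-d}+1$ points of the $y$-space at mutual distances $\gtrsim b$. Reserve one point $y_0$, and give each color $2b^{r-d}$ of the others. Within each cube, assign distinct points $y_{i,s}$ of its color to the pairs $(i,s)$. The sets $Q_i\times\{y_{i,s}\}$ are then at distance $\gtrsim b$ from one another and from the slice $y=y_0$.

Place the source points and fixed checks on that slice, at the preimages of their sites. Place $(i,l,\mathrm{movable},s)$ at $y=y_{i,s}$, at the preimage of $z_{il}+\varepsilon se_2$. Take disjointly supported smooth bumps $\varphi_{i,s}$, with values in $[0,1]$ and equal to one on $Q_i\times\{y_{i,s}\}$, whose derivatives of order $k$ are $O(b^{-k})$. Then
$$R_\omega=\bar R+\varepsilon e_2\sum_i\omega_i(\varphi_{i,0}-\varphi_{i,1})$$
realizes Construction 2 and takes values in $\mathcal Z$. Its Hölder norm is $O(1+\varepsilon b^{-\beta})=O(1)$. Finally, $\varepsilon\asymp n^{-2\beta/(d+\beta r)}$. ∎
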